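\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Sig}{\Sigma}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\es}{\emptyset}
\newcommand{\sse}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rt}{\mathrm{rt}}
\newcommand{\cro}{\mathrm{cr}}

\begin{document}
\title{Reset Words for Monitors over Small Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A reset word of a monitor forces a verdict, whatever has been observed before.
Every monitor with $n$ undecided states has a reset word of length at most
$n(n+1)/2$. This bound is attained by Rystsov's automata, which are reversible
but use $n$ letters. Over a fixed alphabet the best published lower bounds are
$n^2/4+O(n)$.

We prove that a monitor over $k$ letters which is reversible with lookahead $d$
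has a reset word of length $O\big((d+1)\sqrt{k^{d+1}n^3\log n}\,\big)$. Over a
fixed alphabet, reversible monitors therefore have reset words of length
$O(n^{3/2}\sqrt{\log n})$, and we show that length $n^{4/3}/\log^2 n$ can be
necessary. For fixed $k\geq2$, the least lookahead which allows a quadratic
reset threshold is $\log_k n$, up to an additive term $O(\log\log n)$.

For unrestricted monitors we raise the lower bound to
$n^2/4+\Omega(n^2\log k/\log n)$ for $3\leq k\leq n$ letters, and to
$n^2/4+\Omega(n^{3/2})$ for two letters. We do not determine the leading
constant for unrestricted monitors over a fixed alphabet.
\end{abstract}

\section*{Introduction}

In runtime verification a finite automaton reads the execution of a system and
stops with a verdict once the specification is certain to fail or certain to
hold. Following Pnueli and Zaks \cite{PZ}, one asks that a verdict remains
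possible after every observation. Diekert, Muscholl, and Walukiewicz \cite{DMW},
building on work of Staiger \cite{Staiger}, pointed out that for finite monitors
the quantifiers in this requirement can be exchanged: a single word forces a
verdict after every observation. Such a word is a test which can be run without
knowing the history of the system. For a safety property it is a forbidden
factor, and it gives a pattern-matching monitor with about as many states as it
has letters. How long does this word have to be?

As observed in \cite{DMW}, this is the \v Cern\'y problem for automata with a
sink. Let $n$ be the number of undecided states. Driving the states to a verdict
one after the other takes at most $n(n+1)/2$ letters, and Rystsov \cite{Rystsov}
showed that this is optimal. His automata are \emph{reversible}: no letter
merges two states, except by giving a verdict. But they have $n$ letters, whereas
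the set of observable events is usually small compared with the state space. The
gap for fixed alphabets is pointed out in \cite{DMW}. Martyugin \cite{Martyugin}
and Pribavkina \cite{Pribavkina} found series with reset threshold $n^2/4+O(n)$.
Ananichev and Vorel \cite{AV} improved the linear term, and theirs is the best
bound for two letters recorded in Volkov's list \cite[item B1]{Volkov}.

Our main result is an upper bound which makes use of the size $k$ of the
alphabet. It applies to monitors which are reversible with lookahead $d$, a
notion going back to Angluin \cite{Angluin}: the last $d+1$ letters and the
present undecided state determine the previous state. Every such monitor with
$n\geq2$ has a reset word of length at most
\[
26\,(d+1)\sqrt{k^{d+1}\,n^3\ln n}.
\]
For reversible monitors over a fixed alphabet the exponent thus drops from $2$
to $3/2$, up to a logarithmic factor. The proof does not treat the states one by
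one. It considers the time needed to decide a \emph{random} set of states and
bounds the cost of adding one more state. A letter changes this time by little on
average, although it moves all states at once. If there are few letters, then a
long path to a verdict must use the same letter very often, and we show that most
of its steps are almost free.

Next we construct slow monitors. We let the words of a non-overlapping code play
the role of Rystsov's letters. For fixed $k\geq 2$ this gives reset threshold
$(1/4-o(1))n^2$ with lookahead $\lceil\log_k n\rceil+3$. Together with the upper
bound it locates the onset of quadratic behavior at lookahead
$\log_kn$, up to $O(\log\log n)$. Without a restriction on the lookahead, the same
construction beats $n^2/4$ by a superlinear term. This term is
$\Omega(n^{3/2})$ for two letters and $\Omega(n^2\log k/\log n)$ for
$3\leq k\leq n$ letters.

Finally, we show that the bound for reversible monitors cannot be made
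linear: two letters allow reset threshold $n^{4/3}/\log^2 n$. Here we use the
Schreier graphs of Grigorchuk's groups \cite{Grigorchuk} with random parameters.
The problem for unrestricted monitors over a fixed alphabet is not settled by our
results; we come back to it in the conclusion.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\Sig$ is an alphabet with $k\geq 2$ letters, $\eps$ is the empty
word, and $|w|$ is the length of a word $w$. Logarithms without a base are to
base $2$.

A \emph{monitor} $\cM$ is a finite, complete, deterministic transition system over
$\Sig$ with an initial state. It has a set $Q$ of \emph{undecided} states and one
or two absorbing \emph{verdicts} $\bot,\top$, and from every state some verdict
can be reached. The \emph{size} of $\cM$ is $n=|Q|$. It is a monitor \emph{for}
$L\sse\Sig^\omega$ if $x\Sig^\omega\cap L=\es$ whenever $x$ leads from the initial
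state to $\bot$, and $x\Sig^\omega\sse L$ whenever $x$ leads to $\top$.

We let words act as partial maps on $Q$: the state $y\cdot w$ is undefined if $w$
leads from $y$ to a verdict. For $S\sse Q$ we let $S\cdot w$ be the set of those
$y\cdot w$ with $y\in S$ which are defined. The word $w$ \emph{decides} $S$ if
$S\cdot w=\es$. A \emph{reset word} is a word which decides $Q$, and the
\emph{reset threshold} $\rt(\cM)$ is the least length of a reset word. After
identifying the verdicts, these are the usual notions for an automaton with
$n+1$ states, one of which is a sink. It is convenient to imagine a token on each
state of $S$ which moves along the transitions and disappears at a verdict.

Let $F(S)$ be the least length of a word deciding $S$. Thus $F(\es)=0$ and
$F(Q)=\rt(\cM)$. The function $F$ is monotone. A single state is decided by a word
of length at most $n$, and so for $a\in\Sig$ and $y\in Q$ we have
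\begin{equation}\label{eq:F}
F(S)\leq 1+F(S\cdot a),\qquad F(S\cup\{y\})\leq F(S)+n,\qquad F(S)\leq n^2 .
\end{equation}

\begin{remark}\label{rem:lang}
If $\cM$ is a monitor for $L$ and $w$ is a reset word, then
\begin{equation}\label{eq:decisive}
\forall x\in\Sig^*:\quad xw\Sig^\omega\sse L\ \text{ or }\ xw\Sig^\omega\cap L=\es .
\end{equation}
The monitors in our lower bounds use only $\bot$, and their undecided states form
a nontrivial strongly connected graph. Choose any of these states as initial, and
let $L$ be the safety property that $\bot$ is never reached. Then the words
satisfying (\ref{eq:decisive}), the forbidden factors of $L$, and the reset words
of $\cM$ are the same. So these lower bounds are statements about the property $L$
and cannot be avoided by choosing another monitor for it.
\end{remark}

The next definition is the condition on transitions in Angluin's reversible
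automata \cite{Angluin}. We need no condition on initial or final states.

\begin{definition}\label{def:rev}
Let $d\geq 0$. A monitor is \emph{reversible with lookahead $d$}, or
\emph{$d$-reversible}, if for all $w\in\Sig^d$ and $a\in\Sig$ the partial map
$y\mapsto y\cdot a$ is injective on $Q\cdot w$. It is \emph{reversible} if it is
$0$-reversible.
\end{definition}

A $d$-reversible monitor is $(d+1)$-reversible, because $Q\cdot aw\sse Q\cdot w$.
There are monitors which are not $d$-reversible for any $d$.

\begin{example}\label{ex:rev}
\begin{enumerate}
\item The monitor which counts the items in a bounded buffer and reports overflow
and underflow is reversible.
\item The pattern-matching automaton \cite{AC} for a set of forbidden factors of
length at most $d+1$ is $d$-reversible, since $|Q\cdot w|\leq 1$ for $|w|=d$. The
product of $d$-reversible monitors, stopped at the first verdict, is
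$d$-reversible.
\item Rystsov's monitor has states $1,\ldots,n$ and letters $a_1,\ldots,a_n$. The
letter $a_1$ sends $1$ to $\bot$, the letter $a_i$ with $i>1$ exchanges $i-1$ and
$i$, and all other transitions are loops. It is reversible and has reset threshold
$n(n+1)/2$.
\item The almost-permutation automata of \cite{Ananichev,AV} are reversible
monitors with two letters. The lower bound proved for such automata in
\cite{Ananichev} is linear.
\end{enumerate}
\end{example}

\section{Random sets of states}\label{sec:random}

We collect some standard facts; see \cite{OD} for influences and \cite{BLM} for
Bernstein's inequality. Let $0<p<1$ and $\sigma=\sqrt{p(1-p)}$. A
\emph{$p$-random subset} $S$ of a finite set $B$ contains each element
independently with probability $p$. We write $[y\in S]$ for the indicator of the
event $y\in S$. The \emph{influence} of $y\in B$ on a function $G:2^B\to\mathbb R$
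is
\[
I_G(y)=\E\big[G(S\cup\{y\})-G(S\sm\{y\})\big].
\]
Conditioning on whether $y\in S$, and differentiating with respect to $p$, gives
\begin{equation}\label{eq:russo}
\E\big[G(S)\,(p-[y\in S])\big]=-\sigma^2 I_G(y),\qquad
\frac{\mathrm d}{\mathrm dp}\,\E[G(S)]=\sum_{y\in B}I_G(y).
\end{equation}
The second identity is the Margulis--Russo formula.

Bernstein's inequality says the following. If $Z$ is a sum of independent random
variables of mean $0$ and absolute value at most $1$, and $Z$ has variance $v$,
then $\Pr[Z\geq\lambda]\leq\exp(-\lambda^2/(2v+2\lambda/3))$ for $\lambda>0$. In
particular, for $\tau>0$,
\begin{equation}\label{eq:bern}
\Pr\big[Z\geq\sqrt{2v\tau}+\tau\big]\leq e^{-\tau}.
\end{equation}

The following lemma is a variant of the level-one inequality for Boolean functions
\cite{OD}, with the usual proof. What matters is that the bound grows like
$\sqrt{|P|}$ and not like $|P|$.

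\begin{lemma}\label{lem:level}
Let $n\geq2$, $\tau=4\ln n$, and $\mu\geq1$. Let $G:2^B\to[0,n^3]$ satisfy
$\E[G(S)]\leq\mu$. Then for every $P\sse B$ with $|P|\leq n$ we have
\[
-\sum_{y\in P}I_G(y)\leq
\mu\left(\frac{\sqrt{2\tau|P|}}{\sigma}+\frac{2\tau}{\sigma^2}\right).
\]
\end{lemma}

\begin{proof}
Let $Z=\sum_{y\in P}(p-[y\in S])$ and $\lambda=\sigma\sqrt{2\tau|P|}+\tau$. By
(\ref{eq:russo}) the left-hand side equals $\E[GZ]/\sigma^2$. We have $Z\leq n$,
and $\Pr[Z\geq\lambda]\leq n^{-4}$ by (\ref{eq:bern}). Since $G$ is nonnegative,
\[
\E[GZ]\leq\lambda\,\E[G]+n^3\cdot n\cdot n^{-4}\leq\mu\lambda+1\leq\mu(\lambda+\tau).
\]
Dividing by $\sigma^2$ gives the claim. \qed
\end{proof}

\section{Short reset words}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\cM$ be a $d$-reversible monitor of size $n\geq2$ over $k$ letters. Then
\[
\rt(\cM)\leq 26\,(d+1)\sqrt{k^{d+1}\,n^3\ln n}.
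\]
\end{theorem}

\subsection{The cost of one more state}\label{sec:cost}

Fix $\cM$ as in the theorem, fix $0<p<1$, and let $\tau=4\ln n$. For
$w\in\Sig^d$ let $S$ be a $p$-random subset of $Q\cdot w$, and define
\[
\Phi_w=\E[F(S)],\qquad
I_w(y)=\E\big[F(S\cup\{y\})-F(S\sm\{y\})\big]\quad\text{for }y\in Q\cdot w.
\]
By (\ref{eq:F}) we have $0\leq I_w(y)\leq n$. For $a\in\Sig$ let $w*a$ be the suffix
of length $d$ of $wa$. Then $(Q\cdot w)\cdot a\sse Q\cdot(w*a)$. We put
$I_{w*a}(y\cdot a)=0$ if $y\cdot a$ is undefined.

\begin{lemma}\label{lem:letter}
For all $w\in\Sig^d$, $a\in\Sig$, and $P\sse Q\cdot w$ we have
\[
\sum_{y\in P}\big(I_w(y)-I_{w*a}(y\cdot a)\big)\leq
(d+1)\left(\frac{\sqrt{2\tau|P|}}{\sigma}+\frac{2\tau}{\sigma^2}\right).
\]
\end{lemma}

\begin{proof}
Let $S$ be a $p$-random subset of $Q\cdot w$, and let $T$ be an independent
$p$-random subset of $(Q\cdot(w*a))\sm(Q\cdot wa)$. The letter $a$ is injective on
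$Q\cdot w$. Therefore $S'=(S\cdot a)\cup T$ is a $p$-random subset of $Q\cdot(w*a)$.
This is the only place where $d$-reversibility is used. We regard $(S,T)$ as a
$p$-random subset of the disjoint union of the two ground sets, and we define
\[
G(S,T)=1+F(S')-F(S).
\]
We have $F(S)\leq1+F(S\cdot a)\leq1+F(S')$. Hence $0\leq G\leq 1+n^2\leq n^3$.

Taking expectations in $G\geq0$ gives $\Phi_w\leq1+\Phi_{w*a}$. This holds for all
$w$ and $a$. We apply it $d$ times, starting at $w*a$ and reading the letters of
$w$, and obtain $\Phi_{w*a}\leq d+\Phi_w$. Consequently,
\[
\E[G]=1+\Phi_{w*a}-\Phi_w\leq d+1 .
\]

Let $y\in Q\cdot w$. If $y\cdot a$ is defined, then the coordinate $[y\in S]$
equals $[y\cdot a\in S']$ and has no other effect on $S'$. If $y\cdot a$ is
undefined, then it has no effect on $S'$ at all. In both cases the influence of
this coordinate on $G$ is $I_{w*a}(y\cdot a)-I_w(y)$. Now apply
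Lemma~\ref{lem:level} with $\mu=d+1$. \qed
\end{proof}

\begin{lemma}\label{lem:state}
For all $w\in\Sig^d$ and $y\in Q\cdot w$ we have
\[
I_w(y)\leq\frac{8\,(d+1)\sqrt{k^{d+1}\,n\ln n}}{\sigma}.
\]
\end{lemma}

\begin{proof}
Let $a_1\cdots a_t$ be a shortest word deciding $\{y\}$. Put $y_0=y$, $w_0=w$,
$y_i=y_{i-1}\cdot a_i$, and $w_i=w_{i-1}*a_i$. The states $y_0,\ldots,y_{t-1}$ are
distinct, so $t\leq n$. Moreover $y_i\in Q\cdot w_i$ for $i<t$, and $y_t$ is
undefined. Hence
\[
I_w(y)=\sum_{i=1}^t\big(I_{w_{i-1}}(y_{i-1})-I_{w_{i-1}*a_i}(y_{i-1}\cdot a_i)\big).
\]
We group the terms according to the pair $(w_{i-1},a_i)$. There are at most
$K=k^{d+1}$ groups. Each is a sum as in Lemma~\ref{lem:letter}, and the sizes of
the corresponding sets $P$ add up to $t$. By the Cauchy--Schwarz inequality their
square roots add up to at most $\sqrt{Kn}$. With $x=\tau K/(\sigma^2n)$ we obtain
\[
I_w(y)\leq(d+1)\left(\frac{\sqrt{2\tau Kn}}{\sigma}+\frac{2\tau K}{\sigma^2}\right)
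=(d+1)\,n\,\big(\sqrt{2x}+2x\big).
\]
For $x\leq1$ this gives $I_w(y)\leq4(d+1)n\sqrt x$. For $x>1$ the same inequality
follows from $I_w(y)\leq n$. Substituting $x$ and $\tau=4\ln n$ yields the
claim. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Choose any $w\in\Sig^d$ and let $p$ vary. The expectation $\Phi_w$ is a polynomial
in $p$ with value $0$ at $p=0$ and value $F(Q\cdot w)$ at $p=1$. By
(\ref{eq:russo}) and Lemma~\ref{lem:state},
\[
F(Q\cdot w)=\int_0^1\sum_{y\in Q\cdot w}I_w(y)\,\mathrm dp
\leq 8\,(d+1)\sqrt{k^{d+1}n^3\ln n}\int_0^1\frac{\mathrm dp}{\sqrt{p(1-p)}}.
\]
The last integral equals $\pi$. The theorem follows because
$\rt(\cM)\leq d+F(Q\cdot w)$, $8\pi<25.2$, and $\sqrt{n^3\ln n}>2$. \qed

\medskip
The logarithm is not needed if every letter can be undone. Let us call a reversible
monitor \emph{inverse} if for every letter $a$ some letter acts on $Q$ as the
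inverse of the partial injection $y\mapsto y\cdot a$.

\begin{proposition}\label{prop:inverse}
An inverse monitor of size $n$ over $k$ letters has a reset word of length at most
$\pi\sqrt k\,n^{3/2}$.
\end{proposition}

\begin{proof}
We use the notation from the proofs of Lemmas~\ref{lem:level} and~\ref{lem:letter},
with $d=0$. If $b$ is inverse to $a$, then $S'\cdot b\sse S$. Hence
$F(S')\leq1+F(S)$, and so $|G-1|\leq1$. Since $\E[Z]=0$, we get
$\E[GZ]=\E[(G-1)Z]\leq\sqrt{\E[Z^2]}=\sigma\sqrt{|P|}$. Thus the bound in
Lemma~\ref{lem:letter} becomes $\sqrt{|P|}/\sigma$, and the bound in
Lemma~\ref{lem:state} becomes $\sqrt{kn}/\sigma$. We integrate as before. \qed
\end{proof}

Rystsov's monitors are inverse. So Proposition~\ref{prop:inverse} is tight up to a
constant factor for $k=n$, and inverse monitors with a quadratic reset threshold
need linearly many letters.

\section{Constructions of slow monitors}\label{sec:slow}

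In Rystsov's monitor each letter moves only one token towards the verdict. We keep
this feature, but we replace the letters by code words, which are recognized by
pattern matching. Behind the resulting chain we store many tokens on a cycle.
Letting about $n/2$ stored tokens pay about $n/2$ letters each is the idea behind
the constant $1/4$ in \cite{Martyugin,AV}. Our gain comes from the additional
tokens inside the chain.

\subsection{Monitors from non-overlapping codes}\label{sec:codes}

Let $U=(u_1,\ldots,u_m)$ be a sequence of $m\geq2$ distinct nonempty words. It is
\emph{non-overlapping} if no $u_i$ is a factor of another $u_j$, and no nonempty
proper prefix of any $u_i$ is a suffix of any $u_j$. Then distinct occurrences of
words from $U$ in a word are disjoint. Let $\Pi_i$ be the set of proper prefixes of
$u_i$, including $\eps$, and put
\[
\Lambda=\sum_{i=1}^m|u_i|,\qquad X=\sum_{i=1}^{m-1}|\Pi_{i+1}\sm\Pi_i|,\qquad s=|u_m|.
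\]
For an integer $R>s$ we define a monitor $\cM(U,R)$ with $m$ \emph{levels}:
\[
\bot\ \overset{u_1}{\longleftarrow}\ \text{level }1\
\overset{u_2}{\longleftrightarrow}\ \text{level }2\
\overset{u_3}{\longleftrightarrow}\ \cdots\
\overset{u_m}{\longleftrightarrow}\ \text{level }m .
\]
For $1\leq i<m$, level $i$ consists of the states $(i,v)$ with
$v\in\Pi_i\cup\Pi_{i+1}$. Level $m$ consists of states $c_0,\ldots,c_{R-1}$ and
$c'_1,\ldots,c'_{s-1}$. We put $c'_0=c_0$, and we name the entry points
$e_0=\bot$, $e_i=(i,\eps)$ for $1\leq i<m$, and $e_m=c_s$. A letter $a$ acts as
follows.
\begin{enumerate}
\item The state $(i,v)$ goes to $e_{i-1}$ if $va$ ends with $u_i$, and to
$e_{i+1}$ if $va$ ends with $u_{i+1}$. Otherwise it goes to $(i,v')$, where $v'$ is
the longest suffix of $va$ in $\Pi_i\cup\Pi_{i+1}$.
\item For $j\neq0$ the state $c_j$ goes to $c_{j+1}$, with indices modulo $R$.
\item For $0\leq j<s$ the state $c'_j$ goes to $c_{j+1}$ if $a$ is not the
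$(j+1)$-st letter of $u_m$. Otherwise it goes to $c'_{j+1}$ if $j<s-1$, and to
$e_{m-1}$ if $j=s-1$.
\end{enumerate}

\begin{proposition}\label{prop:code}
Let $U$ be non-overlapping. Then $\cM(U,R)$ is a monitor of size
$n=\Lambda+X+R-1$ whose undecided states are strongly connected. It is
$d$-reversible for $d=\max_i|u_i|-1$, and its reset threshold is at least
\[
\sum_{i=1}^m|u_i|\,(R+m-i)=\Lambda\,(n-\Lambda+m-X)-\sum_{i=1}^m(i-1)\,|u_i| .
\]
\end{proposition}

\begin{proof}
Level $i<m$ has $|u_i|+|\Pi_{i+1}\sm\Pi_i|$ states, and level $m$ has $R+s-1$
states. This gives the size.

We divide the states into $R+m-1$ \emph{places}. Each level $i<m$ is a place.
Level $m$ is divided into the \emph{positions} $j=0,\ldots,R-1$, where position $j$
contains $c_j$ and, if it exists, $c'_j$. For $z\in\Sig^*$ we define a set $T(z)$
with one state from each place. In level $i<m$ we take $(i,v)$, where $v$ is the
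longest suffix of $z$ in $\Pi_i\cup\Pi_{i+1}$. In position $j$ we take $c'_j$ if
$j<s$ and $z$ ends with the prefix of length $j$ of $u_m$, and we take $c_j$
otherwise.

Put a token on each state of $T(z)$ and read a letter $a$. We claim that every
surviving token arrives in $T(za)$. Moreover, the tokens in level $m$ advance by
one position and the others keep their level, with the following exceptions when
$za$ ends with some $u_i$.
\begin{itemize}
\item If $i=1$, then the token in level $1$ goes to $\bot$.
\item If $1<i<m$, then the tokens in levels $i-1$ and $i$ are exchanged.
\item If $i=m$, then the token in position $s-1$ goes to level $m-1$, and the token
in level $m-1$ goes to position $s$.
\end{itemize}
To see this, note that $za$ ends with at most one word of $U$. If it ends with one,
then no nonempty suffix of $za$ is a proper prefix of a word of $U$, because $U$ is
non-overlapping. In that case $T(za)$ contains $e_1,\ldots,e_m$. Now let
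$(i,v)\in T(z)$. The set $\Pi_i\cup\Pi_{i+1}$ is closed under prefixes. By the
maximality of $v$, every suffix of $za$ in $\Pi_i\cup\Pi_{i+1}\cup\{u_i,u_{i+1}\}$
is therefore a suffix of $va$. With rule~1 this proves the claim for the levels
$i<m$. For level $m$ it is immediate from rules~2 and~3.

In particular, $a$ is injective on $T(z)$. Every state belongs to some $T(z)$,
where $z$ can be chosen as a proper prefix of a word of $U$. Since $T(z)$ depends
only on the last $d$ letters of $z$, we get $Q\cdot w\sse T(w)$ for $|w|=d$. This
shows $d$-reversibility. By the claim, the words of $U$ lead from any state in a
level $i<m$ up to $c_s$. From every state of level $m$ we can reach $c_0$, and from
$c_0$ we can reach all of level $m$ and $e_{m-1},\ldots,e_0$. Finally
$e_i\cdot v=(i,v)$. So we have a monitor whose undecided states are strongly
connected.

Now put tokens on $T(\eps)$ and read a reset word. Tokens never merge. Initially
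$R+m-i$ of them are in levels at least $i$. Each of these must pass from level $i$
to level $i-1$, where level $0$ means $\bot$. This happens only at the end of an
occurrence of $u_i$, and to at most one token per occurrence. So the word contains
at least $R+m-i$ occurrences of $u_i$ for each $i$, and all these occurrences are
disjoint. The second form of the bound follows from $R+m-1=n-\Lambda+m-X$. \qed
\end{proof}

We use a classical source of non-overlapping codes; see \cite{Blackburn} for its
history. Let $0,1\in\Sig$ and $r\geq1$. Call a word \emph{$r$-marked} if it has the
form $0^ry$, where $y$ is nonempty, begins and ends with letters other than $0$,
and has no factor $0^r$.

\begin{lemma}\label{lem:marked}
A sequence of $r$-marked words, none of which is a prefix of another, is
non-overlapping.
\end{lemma}

\begin{proof}
In an $r$-marked word, $0^r$ occurs only as a prefix. So if $u_i$ is a factor of
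$u_j$, then it is a prefix of $u_j$. If a nonempty proper prefix of $u_i$ is a
suffix of $u_j$, then it does not end with $0$. Hence it begins with $0^r$, and so
it equals $u_j$. \qed
\end{proof}

\subsection{The lookahead needed for a quadratic bound}\label{sec:threshold}

\begin{theorem}\label{thm:threshold}
Fix $k\geq2$, and let $C_k(n,d)$ be the largest reset threshold of a $d$-reversible
monitor of size $n$ over $k$ letters. As $n\to\infty$, the following holds.
\begin{enumerate}
\item If $d\leq\log_kn-4\log_k\ln n$, then $C_k(n,d)=O(n^2/\sqrt{\log n})$.
\item If $d\geq\lceil\log_kn\rceil+3$, then $C_k(n,d)\geq n^2/4-O(n^2/\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:upper}, because
$k^{d+1}\leq kn/\ln^4n$ and $d+1=O(\log n)$.

For the second, let $t=\lceil\log_kn\rceil$, $r=\lceil\log_k(2t)\rceil$, and
$h=t+2-r$. For large $n$ we have $0<h\leq t\leq k^r/2$. Consider the words
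$0^r1x1$, where $x\in\Sig^h$ has no factor $0^r$. They are $r$-marked and have
length $s=t+4$. Since $k^r<2kt$, their number is at least
\[
k^h-h\,k^{h-r}\geq\frac{k^h}{2}\geq\frac{k^2n}{4kt}\geq\frac{n}{2t}.
\]
Let $U$ consist of the first $m=\lfloor n/(2s)\rfloor$ of them in lexicographic
order. The words with a given prefix are consecutive, so each prefix is counted at
most once in $X$. Hence $X\leq r+1+2k^h=O(n/\log n)$. Moreover
$\Lambda=n/2-O(\log n)$. Put $R=n+1-\Lambda-X$. By Proposition~\ref{prop:code},
$\cM(U,R)$ has size $n$, is $(t+3)$-reversible, and has reset threshold at least
$\Lambda R\geq n^2/4-O(n^2/\log n)$. \qed
\end{proof}

\subsection{Lower bounds for unrestricted monitors}\label{sec:general}

Proposition~\ref{prop:code} shows how to do better than $n^2/4$. We need $X$ to be
smaller than $m$, so consecutive code words should differ only near their ends. We
also make $u_1$ long, since every token has to pay for it.

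\begin{theorem}\label{thm:general}
There is a constant $c>0$ such that for all sufficiently large $n$ the following
holds.
\begin{enumerate}
\item For every $k$ with $3\leq k\leq n$, some monitor of size $n$ over $k$ letters
has reset threshold at least $n^2/4+c\,n^2\log k/\log n$.
\item Some monitor of size $n$ over two letters has reset threshold at least
$n^2/4+c\,n^{3/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases we choose $2$-marked words $v_1,\ldots,v_m$ of total length at most
$n/2$, none of which is a prefix of another. We put $u_i=v_i$ for $i\geq2$ and
$u_1=v_11\cdots1$, where the number of appended letters is such that
$\Lambda=\lfloor n/2\rfloor$. This does not change $X$, and $U$ is non-overlapping
by Lemma~\ref{lem:marked}. We let $R=n+1-\Lambda-X$. In both cases $X$ and $|u_m|$
will be $o(n)$, so $R>|u_m|$. If $|u_i|\leq b$ for all $i\geq2$, then
Proposition~\ref{prop:code} gives
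\begin{equation}\label{eq:gain}
\rt(\cM(U,R))\geq\lfloor n^2/4\rfloor+\lfloor n/2\rfloor\,(m-X)-b\,m^2/2 .
\end{equation}

1. Let $\Gamma=\Sig\sm\{0\}$, $h=\lceil\log_{k-1}n\rceil$, $b=h+4$, and
$m=\lfloor n/(12b)\rfloor$. Let $v_1,\ldots,v_m$ be the first $m$ words of
$00\,\Gamma^h\,\Sig\,\Gamma$ in lexicographic order. Along this sequence the prefix
of length $b-1$ changes once every $k-1$ words. For $j\geq2$ the prefix of length
$b-j$ changes only after a multiple of $k(k-1)^{j-1}$ words. Since $k\geq3$,
\[
X\leq\frac m{k-1}+\sum_{j\geq2}\frac m{k(k-1)^{j-1}}\leq\frac m2+\frac m3 .
\]
So the last two terms in (\ref{eq:gain}) contribute at least
$m\,(\lfloor n/2\rfloor/6-n/24)$. This is $\Omega(n^2/b)$, and
$b=O(\log n/\log k)$, uniformly for $3\leq k\leq n$.

2. Let $m=\lfloor\sqrt n/2\rfloor$ and $v_i=001(01)^{m-i}1$. The total length is
$m^2+3m\leq n/2$. Every proper prefix of $v_{i+1}$ is a proper prefix of $v_i$, so
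$X=0$. We can take $b=2m$. The last two terms in (\ref{eq:gain}) contribute
$m\,(\lfloor n/2\rfloor-m^2)=(1/8-o(1))\,n^{3/2}$. \qed
\end{proof}

\begin{remark}\label{rem:poly}
By Theorem~\ref{thm:general}, for each fixed $\gamma>0$ the constant $1/4$ is
exceeded with $\lceil n^\gamma\rceil$ letters. Here are explicit values. Fix $s\geq2$,
take disjoint alphabets $A,B$ with $\lceil n^{1/s}\rceil$ letters each, and let $U$
consist of the first $m=\lfloor n/(2s-1)\rfloor$ words of $AB^{s-1}$ in
lexicographic order. Then $U$ is non-overlapping and $X=o(n)$. For size $n$,
Proposition~\ref{prop:code} gives the lower bound
$\big(\frac{s}{4s-2}-o(1)\big)n^2$. For example, $O(\sqrt n)$ letters suffice for
$(1/3-o(1))\,n^2$.
\end{remark}

\section{Slow reversible monitors}\label{sec:revlower}

\begin{theorem}\label{thm:revlower}
For all sufficiently large $n$ there is a reversible monitor of size at most $n$
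over two letters with reset threshold at least $n^{4/3}/\log^2n$.
\end{theorem}

The closest earlier work is in group theory. For a group action, the points which
a word carries through a fixed base point form, up to inverting the word, an
\emph{inverted orbit} in the sense of Bartholdi and Erschler \cite{BE}. They show
that for the first Grigorchuk group the largest inverted orbit of a word of length
$T$ has size $\Theta(T^\alpha)$ with $\alpha\approx0.7674$. This corresponds to the
exponent $1/\alpha\approx1.303$ in our setting. The paths below are built by the
same doubling as the Schreier graphs of the groups in \cite{Grigorchuk}. We put
many of them in series and choose their parameters independently, so that no word
is efficient for many of them at once. No group theory is needed for the proof.

\subsection{Paths which are hard to cross}\label{sec:paths}

Let $J\geq1$, $r=\lceil\log(J+1)\rceil$, and $\ell=2^{J+1}$. We work first over the
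alphabet $\{a,b_1,\ldots,b_r\}$. Consider an undirected path whose edges are labeled
by sets of letters, with disjoint labels on adjacent edges. A letter exchanges the
two vertices of each edge in whose label it occurs, and it fixes all other
vertices.

For nonempty sets $\omega_1,\ldots,\omega_j\sse\{b_1,\ldots,b_r\}$ we define a path
$P(\omega_1,\ldots,\omega_j)$ with $2^{j+1}$ vertices, a left end, and a right end.
For $j=0$ it is a single edge labeled $\{a\}$. For $j>0$ we take two copies of
$P(\omega_1,\ldots,\omega_{j-1})$ and join their right ends by an edge labeled
$\omega_j$. The left ends of the copies become the left and the right end of the
new path. Both ends are always fixed by $b_1,\ldots,b_r$.

Put a token on each vertex of such a path $P$ and read a word $w$. A
\emph{crossing} is a segment of the trajectory of a token which starts at one end,
finishes at the other end, and visits no end in between. Let $\cro(P,w)$ be the
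number of crossings, summed over all tokens. At every time each vertex carries
exactly one token. Hence, for a factor $v$ of $w$, exactly $\cro(P,v)$ crossings
lie within the time interval of $v$.

\begin{lemma}\label{lem:cross}
Let $\omega_1,\ldots,\omega_J$ be independent and uniformly distributed. Then
$\E[\cro(P(\omega_1,\ldots,\omega_J),w)]\leq11\,|w|/\ell$ for every word $w$.
\end{lemma}

\begin{proof}
For $j=0$ there are at most $2|w|$ crossings. Fix
$P=P(\omega_1,\ldots,\omega_{j-1})$, and let $P'=P(\omega_1,\ldots,\omega_j)$ with
$\omega_j$ random. Identify the vertex set of $P'$ with $P\times\{0,1\}$. A letter
acts on the first coordinate as in $P$. It flips the second coordinate if and only
if it belongs to $\omega_j$ and the first coordinate is the right end of $P$.

An \emph{excursion} in $P$ is a segment of a trajectory which starts and finishes at
the left end, does not visit the left end in between, and visits the right end.
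Each excursion contains two crossings of $P$, and no crossing lies in two
excursions. So there are at most $\cro(P,w)/2$ excursions. Each of them has two
lifts to $P'$. Every crossing of $P'$ is a lift of an excursion during which the
second coordinate flips an odd number of times.

For a given excursion let $A$ be the set of those $b_i$ which are read an odd number
of times while the token is at the right end. The number of flips is odd if and only
if $|A\cap\omega_j|$ is odd. This has probability at most $q=2^{r-1}/(2^r-1)$. Hence
$\E[\cro(P',w)]\leq q\cdot\cro(P,w)$. Finally, $2^r-1\geq J$ gives
\[
2\,|w|\,q^J\leq2\,|w|\,2^{-J}(1+1/J)^J\leq4e\,|w|/\ell\leq11\,|w|/\ell .
\]
This proves the lemma. \qed
\end{proof}

Lemma~\ref{lem:cross} is about one fixed word. The next lemma holds for all words.
A union bound over the long words themselves would be too expensive, so we apply it
to factors, one scale at a time. Put $N=\ell^2$ and $\beta=60+r$.

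\begin{lemma}\label{lem:all}
There are paths $P_1,\ldots,P_N$ of the form $P(\omega_1,\ldots,\omega_J)$ such that
for all words $w$ we have
\[
\sum_{i=1}^N\cro(P_i,w)\leq3\ell\,\big(N+17\beta\,|w|\log N\big).
\]
\end{lemma}

\begin{proof}
Choose the paths independently as in Lemma~\ref{lem:cross}. Call $P_i$ \emph{busy}
for a word $v$ if $\cro(P_i,v)\geq\ell$. Let $|v|=t\geq1$. By Markov's inequality,
$P_i$ is busy for $v$ with probability at most $11t/N$. So the probability that at
least $\beta t$ paths are busy for $v$ is at most
\[
\binom N{\beta t}\left(\frac{11t}N\right)^{\beta t}\leq
\left(\frac{11e}\beta\right)^{\beta t}\leq2^{-\beta t}.
\]
Since $\sum_{t\geq1}(r+1)^t2^{-\beta t}<1$, we can fix the paths so that
\begin{equation}\label{eq:busy}
\text{for every nonempty word $v$, fewer than $\beta|v|$ paths are busy for $v$.}
\end{equation}

Let $|w|=T$. For each $i$ cut $w$ from left to right into \emph{$i$-pieces}, each
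of minimal length such that $P_i$ is busy for it, followed by a remainder for which
$P_i$ is not busy. Let $f_i$ be the number of $i$-pieces. One letter completes at
most two crossings. So an $i$-piece contains at most $\ell+1$ crossings of $P_i$.
The remainder contains fewer than $\ell$. Each cut is in the interior of at most
$\ell$ crossings, one for each token. Therefore
\[
\cro(P_i,w)\leq(\ell+1)f_i+\ell+\ell f_i\leq3\ell\,(f_i+1).
\]

It remains to bound $\sum_if_i$. Let $t\leq T$ be a power of two. Consider the
windows of length $4t$ in $w$ which start at multiples of $2t$, truncated at the end
of $w$. There are $\lceil T/(2t)\rceil\leq T/t$ windows, and every piece with length
in $[t,2t)$ lies inside one of them. If a window contains an $i$-piece, then $P_i$
is busy for the window. By (\ref{eq:busy}) this happens for fewer than $4\beta t$
indices $i$, and for each of them the window contains at most four $i$-pieces of
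length at least $t$. So, summed over all $i$, there are at most $16\beta T$ pieces
with length in $[t,2t)$.

We use this bound for the $\log N$ powers of two below $N$. For each $i$ there are
at most $T/N$ pieces of length at least $N$. Altogether
$\sum_if_i\leq16\beta T\log N+T\leq17\beta T\log N$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:revlower}}

Take the paths from Lemma~\ref{lem:all}. For $i<N$ join the right end of $P_i$ to
the left end of $P_{i+1}$ by an edge labeled $\{b_1\}$, and let $b_1$ send the left
end of $P_1$ to $\bot$. This defines a reversible monitor $\cM$ whose set $Q$ of
undecided states has $N\ell=\ell^3$ elements.

Put a token on every state and read a reset word $w$. Each of the $(N-i)\ell$ tokens
to the right of $P_i$ must reach the left end of $P_i$. Consider the segment of its
trajectory which finishes at its first visit to this left end, and starts at its
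last visit before that to the right end of $P_i$. The segment uses only transitions
of $P_i$, so it is a crossing for the isolated path $P_i$ and the word $w$. Tokens
never merge, so different tokens give different crossings. Hence
$\sum_i\cro(P_i,w)\geq\ell N(N-1)/2$, and Lemma~\ref{lem:all} yields
\[
\rt(\cM)\geq\frac{N(N-7)}{102\,\beta\log N}=\Omega\!\left(\frac{\ell^4}{rJ}\right).
\]

To pass to two letters, write $b_0=a$ and define a monitor $\cM'$ on
$Q\times\mathbb Z/(r+1)\mathbb Z$ by
\[
(y,j)\cdot0=(y,j+1),\qquad(y,j)\cdot1=(y\cdot b_j,\,j),
\]
where an undefined transition leads to $\bot$. The monitor $\cM'$ is reversible,
and its undecided states are strongly connected. On $Q\times\{0\}$, a binary word
acts in the first coordinate like a word over $\{b_0,\ldots,b_r\}$ which is not
longer. Hence $\rt(\cM')\geq\rt(\cM)$.

Given $n$, choose $J$ maximal with $(r+1)\ell^3\leq n$. Then $J=O(\log n)$,
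$r=O(\log\log n)$, and $\ell^3=\Omega(n/\log\log n)$. We obtain
\[
\rt(\cM')=\Omega\!\left(\frac{n^{4/3}}{\log n\,(\log\log n)^{7/3}}\right),
\]
which exceeds $n^{4/3}/\log^2n$ for large $n$. \qed

\section{Conclusion and outlook}\label{sec:out}

For $d$-reversible monitors the relevant parameter is $k^{d+1}$, the number of
contexts in which a step can be made. A quadratic reset threshold requires this
number to be at least $n$ up to polylogarithmic factors. Rystsov's monitors reach
it through the alphabet, and those of Section~\ref{sec:threshold} reach it through
the lookahead.

We have not proved a new upper bound for unrestricted monitors. If a letter merges
two states of $Q\cdot w$, then the image of a $p$-random set is too dense at the
merged state, and the coupling in Lemma~\ref{lem:letter} is not available. We
conjecture that over every fixed alphabet the largest reset threshold is
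$(1/4+o(1))\,n^2$. By Theorem~\ref{thm:general}, for three or more letters the
error term cannot be smaller than $\Omega(n^2/\log n)$. We do not know whether two
letters allow a term of that order.

For reversible monitors over a fixed alphabet the exponent lies between $4/3$ and
$3/2$, and its exact value is open. Finally, the proof of Theorem~\ref{thm:upper}
shows that a short reset word exists, but it does not construct one. For use in
testing it would be good to have a deterministic polynomial-time algorithm which
finds a word of that length.

\end{document}
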